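# A direct proof of absolute continuity for guided chemical reaction processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a chemical reaction process conditioned on exact observations of linear combinations of its species counts. Corstanje and van der Meulen showed that its law has an explicit density with respect to the law of a guided process, whose rates are tilted by a function $g$. We derive this result from the joint density of the reaction times and types. The formula comes from a telescoping product. Their square-integrability condition is needed only to exclude explosion of the guided process, and this takes one application of the Cauchy–Schwarz inequality. The same computation handles several observations and guiding functions that vanish at the observation times.

**Keywords:** chemical reaction processes, guided process, likelihood ratio, explosion.

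## 1. Introduction

Counts of molecules, genes or infected individuals are often modelled by a Markov jump process with one type of jump for each reaction. Such a process is easy to simulate forward in time, but much harder to simulate given future observations. A common remedy is to simulate a process that is steered towards the data and to correct by a weight. This paper is about the proof that the weight is correct.

### 1.1. Statistical problem

Let $X$ be a reaction process started at $x_0$, with law $\mathbb P$ and rates $\lambda_\ell(t,x)$. Reaction $\ell$ changes the state by $\xi_\ell$. Fix times $0=t_0<t_1<\dots<t_n=T$, matrices $L_k$ and vectors $v_k$, and put

$$A=\{L_kX(t_k)=v_k,\ k=1,\dots,n\},\qquad h(0,x_0)=\mathbb P(A).$$

We assume $h(0,x_0)>0$. The target is the conditioned law $\mathbb P^h=\mathbb P(\,\cdot\mid A)$. For a positive function $g$, the *guided process* has rates

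$$\lambda^g_\ell=\alpha_\ell\lambda_\ell,\qquad \alpha_\ell(t,x)=\frac{g(t,x+\xi_\ell)}{g(t,x)}, \tag{1.1}$$

and its law is denoted by $\mathbb P^g$. The main result of Corstanje & van der Meulen (2023), cited below as [CM], is their Theorem 3.4. It gives $\mathrm d\mathbb P^h/\mathrm d\mathbb P^g$ under a square-integrability condition on $\alpha_\ell-1$.

### 1.2. Approach: comparing path densities

In [CM], the measure $\mathbb P^g$ is defined by an exponential change of measure. One must then prove that it has mass one and that its rates are (1.1). We start from the rates. Both $\mathbb P$ and $\mathbb P^g$ then have explicit densities on paths with finitely many reactions, and the ratio of these densities telescopes. Since $\mathbb P^h$ is a normalised restriction of $\mathbb P$, the formula follows by division. Afterwards we check that the two definitions of $\mathbb P^g$ agree under the condition of [CM].

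### 1.3. Related literature

Guided rates for reaction networks were proposed by Fearnhead (2008) and Golightly & Sherlock (2019). The path density that we use is classical; see Jacod (1975) and Brémaud (1981). Golightly & Sherlock (2019, Section 3.1) write their importance weight as a ratio of such densities and refer to Brémaud for a rigorous derivation. Their computation is the closest precedent for our approach. Rathinam & Yu (2023) use Girsanov weights for exact partial observations.

The proof in [CM] uses the local martingales and the change-of-generator theorem of Palmowski & Rolski (2002), followed by localisation, uniform integrability and martingale convergence. For guiding functions that vanish at the observation times, it also adapts a limit theorem of Corstanje, van der Meulen & Schauer (2023). The two algebraic identities that we need, (3.3) and (3.6), appear in martingale form in the proof of [CM, Lemma 3.3]. That proof in turn credits Brémaud (2020) and Liptser & Shiryaev (2013).

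The link between non-explosion and the martingale property of a likelihood ratio is well known; see Sokol & Hansen (2015) and Blanchet & Ruf (2016).

### 1.4. Contribution

We show that the two identities suffice once they are read as statements about densities. Theorem 3.3 contains Lemma 3.3 and Theorem 3.4 of [CM], together with the identification of the guided rates. Its proof uses Tonelli's theorem, the fundamental theorem of calculus and the Cauchy–Schwarz inequality. It uses no Girsanov theorem, no martingale theory and no result from the papers above.

The formula turns out to hold without the square-integrability condition. As a consequence, Theorems 4.1, 4.2 and 5.1 of [CM] need no separate probabilistic argument.

Three further statements in [CM] need qualification. Their Proposition 3.5 and Theorem 5.5 fail when the guided process explodes, which can happen. The indicator in their Theorem 5.1 requires a bound on the rates as functions of time. None of this affects their Theorem 3.4.

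### 1.5. Outline

Section 2 gives the path density, and Section 3 proves the main theorem. Section 4 treats several observations and Gaussian guiding functions. Section 5 concerns the noiseless Gaussian case and equivalence. We close with a discussion and, in the appendix, an example of explosion.

### 1.6. Frequently used notation

A prime denotes transposition. The total rates are $\Lambda=\sum_\ell\lambda_\ell$ and $\Lambda^g=\sum_\ell\lambda_\ell^g$. We write

$$\mathcal Ag(t,x)=\partial_tg(t,x)+\sum_\ell\lambda_\ell(t,x)\,[g(t,x+\xi_\ell)-g(t,x)],$$

so that $\mathcal Ag/g=\partial_t\log g+\Lambda^g-\Lambda$. In integrals along a path, functions are evaluated at $(s,X(s))$.

## 2. Chemical reaction processes

The state space is $\mathbb S\subseteq\mathbb Z_{\ge0}^d$, the set $\mathcal R$ of reactions is finite or countable, and the rates are nonnegative and measurable. The standing assumptions are those of [CM].

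**Assumption 2.1.** If $\lambda_\ell(t,x)>0$, then $x+\xi_\ell\in\mathbb S$. For every $x$, $\int_0^T\Lambda(t,x)\,\mathrm dt<\infty$. Under $\mathbb P$, only finitely many reactions occur in $[0,T]$.

A process with rates $\mu=(\mu_\ell)$ is generated one reaction at a time. Suppose it enters $x$ at time $s$, and let $I(u)=\int_s^u\sum_\ell\mu_\ell(r,x)\,\mathrm dr$. Then no reaction occurs in $(s,t]$ with probability $e^{-I(t)}$, and the time $u$ and type $\ell$ of the next reaction have density

$$\mu_\ell(u,x)\,e^{-I(u)},\qquad s<u\le T. \tag{2.1}$$

For any nonnegative rates, (2.1) has mass at most one. If $I$ is continuous as a map into $[0,\infty]$, the mass is $1-e^{-I(T)}$. In that case the rule defines a law $\mathbb P^\mu$ on finite and infinite sequences of reactions. An infinite sequence is an *explosion*.

Let $\sigma_N$ be the time of the $N$-th reaction, and let $\mathcal F_t$ be generated by the reactions up to time $t$. Let $\Omega_N$ be the set of *records*

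$$\omega=(s_1,\ell_1,\dots,s_N,\ell_N),\qquad 0<s_1<\dots<s_N\le T,$$

whose states $x_j=x_0+\xi_{\ell_1}+\dots+\xi_{\ell_j}$ lie in $\mathbb S$. A record determines a right-continuous path $X$. On $\Omega=\bigcup_{N\ge0}\Omega_N$, let $m$ be Lebesgue measure in the times and counting measure in the types, with unit mass at the empty record.

We regard $A$ as a subset of $\Omega$. Thus every expression containing $\mathbf 1_A$ is zero on explosions.

For $t\ge s_N$, define

$$p^\mu_t(\omega)=\prod_{j=1}^N\mu_{\ell_j}(s_j,x_{j-1})\ \exp\Big(-\int_0^t\sum_\ell\mu_\ell\,\mathrm ds\Big).$$

**Lemma 2.2.** Under $\mathbb P^\mu$:

- (a) on $\{\sigma_N\le T\}$, the first $N$ reactions have $m$-density $p^\mu_{s_N}$;
- (b) on the event of no explosion by time $t$, the record up to time $t$ has $m$-density $p^\mu_t$.

Moreover, $\int_{\Omega_N}p^\mu_{s_N}\,\mathrm dm\le1$ for arbitrary nonnegative rates.

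*Proof.* The product of $N$ successive densities (2.1) is $p^\mu_{s_N}$, which gives (a). Multiplying by the probability of no reaction in $(s_N,t]$ gives (b). For the last claim, integrate out the reactions one at a time, starting with the last. ∎

We write $p_t$, $p^g_t$ and $p^{g^2}_t$ for the functions belonging to the rates $\lambda_\ell$, $\alpha_\ell\lambda_\ell$ and $\alpha_\ell^2\lambda_\ell$.

## 3. Guided processes

In this section there is one observation, so $A=\{LX(T)=v\}$.

### 3.1. The likelihood ratio

The following definition spells out the regularity that is used in [CM] when $\mathcal Ag/g$ is integrated along paths.

**Definition 3.1.** A *guiding function* is a map $g:[0,T]\times\mathbb S\to(0,\infty)$ that is absolutely continuous in $t$ and satisfies

$$\int_0^T\sum_\ell\lambda_\ell(t,x)\,g(t,x+\xi_\ell)\,\mathrm dt<\infty\qquad\text{for all }x. \tag{3.1}$$

Condition (3.1) is automatic when $\mathcal R$ is finite. It makes $\Lambda^g(\cdot,x)$ integrable, so Section 2 defines the law $\mathbb P^g$ of the process with rates (1.1). Set

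$$\Psi_t=\exp\Big(\int_0^t\frac{\mathcal Ag}{g}\,\mathrm ds\Big),\qquad E^g(t)=\frac{g(t,X(t))}{g(0,x_0)\,\Psi_t}. \tag{3.2}$$

**Lemma 3.2.** For every record and every $t\ge s_N$, we have $0<E^g(t)<\infty$ and

$$p^g_t=E^g(t)\,p_t. \tag{3.3}$$

*Proof.* The path visits finitely many states, so all integrals are finite. Split the change of $\log g(s,X(s))$ into the part between reactions and the part at reactions:

$$\log\frac{g(t,X(t))}{g(0,x_0)}=\int_0^t\partial_s\log g\,\mathrm ds+\sum_{j=1}^N\log\alpha_{\ell_j}(s_j,x_{j-1}).$$

Subtracting $\log\Psi_t$ gives

$$E^g(t)=\prod_{j=1}^N\alpha_{\ell_j}(s_j,x_{j-1})\,\exp\Big(-\int_0^t(\Lambda^g-\Lambda)\,\mathrm ds\Big).$$

This is the factor by which $p^g_t$ differs from $p_t$. ∎

### 3.2. Absolute continuity

**Theorem 3.3.** Let $g$ be a guiding function.

(i) We have $\mathbb P^h\ll\mathbb P^g$, with

$$\frac{\mathrm d\mathbb P^h}{\mathrm d\mathbb P^g}=\frac{g(0,x_0)}{h(0,x_0)}\,\frac{\Psi_T}{g(T,X(T))}\,\mathbf 1_A. \tag{3.4}$$

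(ii) Put $K(t)=\int_0^t\sum_\ell\lambda_\ell(\alpha_\ell-1)^2\,\mathrm ds$. Suppose that, for some constant $C$,

$$K(T)\le C\qquad\mathbb P\text{-almost surely}. \tag{3.5}$$

Then the guided process does not explode, $\mathrm d\mathbb P^g=E^g(t)\,\mathrm d\mathbb P$ on $\mathcal F_t$ for all $t\le T$, and $E^g$ is a $\mathbb P$-martingale.

*Proof.* (i) By Lemma 2.2(b) and (3.3), the $m$-density of $\mathbb P^h$ is

$$\frac{\mathbf 1_A\,p_T}{h(0,x_0)}=\frac{\mathbf 1_A}{h(0,x_0)\,E^g(T)}\;p^g_T.$$

Since $p^g_T$ is the density of $\mathbb P^g$ on $\Omega$, this is (3.4).

(ii) We have $(\alpha\lambda)^2=\lambda\cdot\alpha^2\lambda$ and $-2\alpha\lambda=-\lambda-\alpha^2\lambda+\lambda(\alpha-1)^2$. Hence, whenever $K(t)<\infty$,

$$(p^g_t)^2=p_t\;p^{g^2}_t\,e^{K(t)}. \tag{3.6}$$

By (3.5) and Lemma 2.2(a), $m$-almost every record in $\Omega_N$ has $K(s_N)\le C$ or $p_{s_N}=0$. In the second case $p^g_{s_N}=0$ as well. The Cauchy–Schwarz inequality and the last claim of Lemma 2.2 therefore give

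$$\mathbb P^g(\sigma_N\le T)=\int_{\Omega_N}p^g_{s_N}\,\mathrm dm\le e^{C/2}\int_{\Omega_N}\big(p_{s_N}\,p^{g^2}_{s_N}\big)^{1/2}\,\mathrm dm\le e^{C/2}\,\mathbb P(\sigma_N\le T)^{1/2}.$$

The right-hand side tends to zero as $N\to\infty$, so the guided process does not explode. Lemma 2.2(b) and (3.3) now give $\mathrm d\mathbb P^g=E^g(t)\,\mathrm d\mathbb P$ on $\mathcal F_t$. Finally, for $s\le t$ and $B\in\mathcal F_s$,

$$\mathbb E[E^g(t)\mathbf 1_B]=\mathbb P^g(B)=\mathbb E[E^g(s)\mathbf 1_B].\qquad∎$$

**Remark 3.4.** Condition (3.5) is the hypothesis of [CM, Theorem 3.4], and $E^g(t)\,\mathrm d\mathbb P$ is their definition of the guided measure. By (ii), that measure is our $\mathbb P^g$, so (i) is their theorem. The densities are functions of $X$ alone. They therefore remain valid if the reaction types are not recorded.

## 4. Choices for $g$

We return to $n$ observations. We now allow $g$ to jump at an observation time and to tend to zero at states that contradict the observation. The guided rates may then fail to be integrable. This causes no difficulty, because we compare the densities only on $A$.

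### 4.1. Several observations

**Definition 4.1.** A *piecewise guiding function* is a map $g:[0,T)\times\mathbb S\to(0,\infty)$ that satisfies (3.1) and, for each $k$:

- (a) $g(\cdot,x)$ is absolutely continuous on compact subintervals of $[t_{k-1},t_k)$;
- (b) the limit $g(t_k-,x)$ exists in $(0,\infty)$ whenever $L_kx=v_k$.

The rate $\Lambda^g(\cdot,x)$ is integrable on compact subintervals of $[t_{k-1},t_k)$. So the function $I$ in (2.1) is continuous into $[0,\infty]$, and $\mathbb P^g$ is defined. In $\Psi_T$, the integral over each $[t_{k-1},t_k)$ is understood as a limit at the right endpoint.

**Theorem 4.2.** For every piecewise guiding function, $\mathbb P^h\ll\mathbb P^g$ and

$$\frac{\mathrm d\mathbb P^h}{\mathrm d\mathbb P^g}=\frac{W\,\mathbf 1_A}{h(0,x_0)},\qquad W=\Psi_T\prod_{k=1}^n\frac{g(t_{k-1},X(t_{k-1}))}{g(t_k-,X(t_k))}. \tag{4.1}$$

In particular, $\mathbb P^g(A)>0$.

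*Proof.* Records with a reaction at an observation time form an $m$-null set, which we discard. Take a record in $A$. Just before $t_k$, its path is constant and equal to a state $x$ with $L_kx=v_k$. By (a) and (b), $g(s,X(s))$ is bounded away from zero on $[0,T)$. Hence $\int_0^T\Lambda^g\,\mathrm ds<\infty$ by (3.1).

The computation of Lemma 3.2, applied on each $[t_{k-1},t_k)$, now gives $0<W<\infty$ and $p_T=Wp^g_T$. Multiplying by $\mathbf 1_A/h(0,x_0)$ proves (4.1). The last claim follows from $\mathbb P^h(A)=1$. ∎

### 4.2. Choosing $g$ from a scaled Brownian motion

Let $a_k$ and $C_k$ be positive semidefinite matrices such that $G_k=L_ka_kL_k'$ is positive definite. Put $a(s)=a_k$ on $[t_{k-1},t_k)$. For $t$ in this interval, define

$$r(t,x)=(v_i-L_ix)_{i=k}^n,\qquad \Gamma(t)=\Big(C_i\mathbf 1_{\{i=j\}}+L_i\int_t^{t_i\wedge t_j}a(s)\,\mathrm ds\;L_j'\Big)_{i,j=k}^n,$$

and

$$g(t,x)=\exp\big(-\tfrac12\,r(t,x)'\,\Gamma(t)^{-1}r(t,x)\big),\qquad g(T,x)=1. \tag{4.2}$$

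This family comes from Mider, Schauer & van der Meulen (2021). It is used in [CM] with every $C_k$ positive definite and with every $C_k$ zero.

The matrix $\Gamma(t)$ is positive definite. Indeed,

$$z'\Gamma(t)z\ge\int_t^T\Big|a(s)^{1/2}\sum_{i:\,t_i>s}L_i'z_i\Big|^2\mathrm ds.$$

If $l$ is the last index with $z_l\ne0$, the integrand equals $z_l'G_lz_l>0$ just before $t_l$.

**Lemma 4.3.** Write $u=v_k-L_kx$ and $d_k(x)=(u'G_k^{-1}u)^{1/2}$. If $u=0$, then $g(t_k-,x)=g(t_k,x)$. If $C_k=0$, then for every $x$,

$$\log g(t,x)=-\frac{d_k(x)^2}{2(t_k-t)}+O(1),\qquad t\uparrow t_k. \tag{4.3}$$

*Proof.* Put $\delta=t_k-t$. For constant matrices $U$ and $D$,

$$\Gamma(t)=\begin{pmatrix}C_k+\delta G_k&\delta U\\ \delta U'&\Gamma(t_k)+\delta D\end{pmatrix}.$$

Let $J=\delta(C_k+\delta G_k)^{-1}$ and $w=r(t_k,x)-U'Ju$. Block inversion gives

$$-2\log g(t,x)=\delta^{-1}u'Ju+w'\big[\Gamma(t_k)+\delta(D-U'JU)\big]^{-1}w,$$

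where the second term is absent if $k=n$. Since $0\le J\le G_k^{-1}$, the vector $w$ is bounded and the bracket tends to $\Gamma(t_k)$. If $u=0$, then $w=r(t_k,x)$. If $C_k=0$, then $J=G_k^{-1}$. This proves both claims. ∎

**Corollary 4.4.** For $g$ as in (4.2), we have $\mathbb P^g(A)>0$ and

$$\frac{\mathrm d\mathbb P^h}{\mathrm d\mathbb P^g}=\frac{g(0,x_0)}{h(0,x_0)}\,\Psi_T\,\mathbf 1_A. \tag{4.4}$$

*Proof.* The function $g$ is smooth on each $[t_{k-1},t_k)$, and $g\le1$ gives (3.1). By Lemma 4.3, Theorem 4.2 applies and the product in (4.1) telescopes to $g(0,x_0)$. ∎

**Remark 4.5.** For positive definite $C_k$, a different normalisation is used in [CM]. Let $L(t)$ and $v(t)$ stack the $L_i$ and $v_i$ with $t_i>t$. Put $H=L'\Gamma^{-1}L$ and $F=L'\Gamma^{-1}v$. From $\partial_t\Gamma=-LaL'$ and $\Gamma(t_k-)=\operatorname{diag}(C_k,\Gamma(t_k))$, we obtain the equations defining $H$ and $F$ in [CM]:

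$$\partial_tH=HaH,\qquad H(t_k-)=H(t_k)+L_k'C_k^{-1}L_k,$$

$$\partial_tF=HaF,\qquad F(t_k-)=F(t_k)+L_k'C_k^{-1}v_k,$$

with $H(T)=0$ and $F(T)=0$.

Their function $\tilde g=\exp(-\frac12x'Hx+F'x)$ equals $g$ times the bounded function of time $\exp(\frac12v'\Gamma^{-1}v)$. When $L_kx=v_k$, it satisfies $\tilde g(t_k-,x)=\tilde g(t_k,x)\exp(\frac12v_k'C_k^{-1}v_k)$. So Theorem 4.2 gives (4.4) for $\tilde g$ with the extra factor $\exp(-\frac12\sum_kv_k'C_k^{-1}v_k)$. This proves Theorems 4.1 and 4.2 of [CM] and their extension to several observations.

## 5. The noiseless case and equivalence

In this section $g$ is given by (4.2) with $C_1=\dots=C_n=0$. We again discard records with a reaction at an observation time. We also use the standard fact that reactions of bounded total rate occur only finitely often in $[0,T]$.

### 5.1. Absolute continuity

Theorem 5.1 of [CM] is (4.4) with $A$ replaced by

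$$A^*=\Big\{\sup_{s<T}\Lambda^g(s,X(s))<\infty\Big\}.$$

**Corollary 5.1.** If $\Lambda(\cdot,x)$ is bounded for every $x$, then (4.4) also holds with $A^*$ in place of $A$.

*Proof.* Explosions in $A^*$ have probability zero. On $A$, the function $g(s,X(s))$ is bounded away from zero, and $\Lambda^g\le\Lambda/g$. Hence $A\subseteq A^*$.

On a finite record in $A^*\setminus A$, the difference $\Lambda^g-\Lambda$ is bounded. Cut $[0,T]$ at the reaction times and the observation times. By Lemma 4.3, the integral of $\partial_s\log g$ over each piece lies in $[-\infty,\infty)$. It equals $-\infty$ on a piece that ends at a missed observation. So $\Psi_T=0$ on $A^*\setminus A$. ∎

Some bound in time is needed here, although (4.4) requires none. For example, if $\mathcal R$ is finite and $\Lambda(t,x_0)$ is unbounded as $t\downarrow0$, then $A^*$ is empty.

### 5.2. Equivalence

By (4.4), the measures $\mathbb P^h$ and $\mathbb P^g$ are equivalent exactly when $\mathbb P^g(A)=1$. For rates that do not depend on time, the hypothesis below is the greedy condition of [CM, Assumption 5.4].

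**Proposition 5.2.** Suppose that for every $k$ and every $x$ with $L_kx\ne v_k$, some reaction $\ell$ satisfies

$$d_k(x+\xi_\ell)<d_k(x)\qquad\text{and}\qquad\liminf_{t\uparrow t_k}\lambda_\ell(t,x)>0.$$

Then $\mathbb P^h$ and $\mathbb P^g$ are equivalent if and only if the guided process does not explode. It does not explode if $\mathbb S$ is finite and $\Lambda$ is bounded.

*Proof.* A finite record that misses the $k$-th observation stays in such a state $x$ just before $t_k$. By (4.3), $\lambda^g_\ell(t,x)\ge c\,e^{c/(t_k-t)}$ near $t_k$ for some $c>0$. This is not integrable, so $p^g_T=0$. Hence $\mathbb P^g(A)=\mathbb P^g(\Omega)$, which gives the first claim.

Now let $\mathbb S$ be finite and $\Lambda$ bounded. By (4.3), the reactions in $[t_{k-1},t_k)$ that do not decrease $d_k$ have bounded total guided rate. So there are finitely many of them. Any run of reactions that decrease $d_k$ has length less than $|\mathbb S|$. ∎

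## 6. Discussion

For a jump process, a path that meets the observations is already in a correct state shortly before each observation time. This is why its weight can be computed path by path, even when $g$ is singular elsewhere. The argument does not carry over to diffusions, where exact observations typically have probability zero.

Explosion does not invalidate the weights, provided that exploding paths receive weight zero. A simulation must still be able to terminate on such paths. Condition (3.5) and Proposition 5.2 give two situations in which the issue does not arise.

## Appendix A. A guided process that explodes

Take $\mathbb S=\mathbb Z_{\ge0}$, $x_0=0$, $T=1$ and $A=\{X(1)=0\}$. The reaction $x\to x-1$ has rate $1$ for $x\ge1$. The reactions $x\to x+2$ and $x\to x+3$ each have rate $e^{x^2}$ for even $x$, and rate zero for odd $x$.

From an even state, the process moves to an odd state with probability at least $1/2$. Each visit to an odd state lasts a unit exponential time. So Assumption 2.1 holds, and clearly $\mathbb P(A)>0$.

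Use (4.2) with $L=a=1$ and $C_1=\varepsilon\ge0$, so that

$$g(t,x)=\exp\Big(-\frac{x^2}{2(\varepsilon+1-t)}\Big).$$

For $t\le1/2$ and even $x$, the guided rate of the step $+2$ is at least $\rho_x=e^{x^2-4x-4}$. The other two guided rates add up to at most

$$\kappa_x=e^{-x^2+6x+4}+e^{-x/(\varepsilon+1)}$$

times the guided rate of that step. Suppose the guided process enters an even state $x$ before time $1/2-2^{-x}$. Then it leaves by the step $+2$ within time $2^{-x}$, except with probability at most

$$\eta_x=\exp(-2^{-x}\rho_x)+\kappa_x.$$

Choose an even $M\ge4$ with $\sum_{x\ge M}\eta_x<1$. The guided process reaches $M$ before time $1/4$ with positive probability. By the union bound, it then has positive probability of running through all of $M,M+2,M+4,\dots$ in total time at most $\sum_{x\ge M}2^{-x}\le1/8$. It therefore explodes before time $1/2$ with positive probability.

By Lemma 2.2(b) and (3.3), $\mathbb E[E^g(1/2)]<1$, so $E^g$ is not a martingale. There are two consequences.

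- For $\varepsilon>0$, each $g(\cdot,x)$ is bounded above and away from zero, yet (3.5) fails by Theorem 3.3(ii). This contradicts [CM, Proposition 3.5], whose proof gives a bound that depends on the path.
- For $\varepsilon=0$, the greedy condition holds, yet $\mathbb P^g(A)<1$. So [CM, Theorem 5.5] needs an additional hypothesis that excludes explosion.

Formula (4.4) holds in both cases.

## References

Blanchet, J. & Ruf, J. (2016). A weak convergence criterion for constructing changes of measure. *Stochastic Models* **32**. arXiv:1208.2606.

Brémaud, P. (1981). *Point Processes and Queues: Martingale Dynamics*. Springer.

Brémaud, P. (2020). *Probability Theory and Stochastic Processes*. Springer.

[CM] Corstanje, M. & van der Meulen, F. (2023). Guided simulation of conditioned chemical reaction networks. arXiv:2312.04457. Numbering follows the version dated March 2025.

Corstanje, M., van der Meulen, F. & Schauer, M. (2023). Conditioning continuous-time Markov processes by guiding. *Stochastics* **95**. arXiv:2111.11377.

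Fearnhead, P. (2008). Computational methods for complex stochastic systems: a review of some alternatives to MCMC. *Statistics and Computing* **18**, 151–171.

Golightly, A. & Sherlock, C. (2019). Efficient sampling of conditioned Markov jump processes. *Statistics and Computing* **29**. arXiv:1809.07139.

Jacod, J. (1975). Multivariate point processes: predictable projection, Radon–Nikodym derivatives, representation of martingales. *Z. Wahrscheinlichkeitstheorie verw. Gebiete* **31**, 235–253.

Liptser, R. S. & Shiryaev, A. N. (2013). *Statistics of Random Processes II: Applications*. Springer.

Mider, M., Schauer, M. & van der Meulen, F. (2021). Continuous-discrete smoothing of diffusions. *Electronic Journal of Statistics* **15**.

Palmowski, Z. & Rolski, T. (2002). A technique for exponential change of measure for Markov processes. *Bernoulli* **8**, 767–785.

Rathinam, M. & Yu, M. (2023). Stochastic filtering of reaction networks partially observed in time snapshots. arXiv:2307.16734.

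Sokol, A. & Hansen, N. R. (2015). Exponential martingales and changes of measure for counting processes. *Stochastic Analysis and Applications* **33**. arXiv:1205.2244.
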